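# A short proof of the logarithmic bounds for quadratizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Boros, Crama and Rodríguez-Heck proved that, for $n\ge 2$, the smallest number of auxiliary variables in a quadratization of the positive monomial $x_1\cdots x_n$ is $\lceil\log_2 n\rceil-1$. We give a short, self-contained proof that handles the parity function at the same time. For the upper bound, we write the squared distance to the first $2^m$ positive odd integers as a minimum over $m$ binary variables. At integers this gives parity, and at half-integers it gives the monomial, after an affine rescaling. For the lower bound, we take one alternating sum. The polynomials involved are essentially those of the original proof; it is the argument that is simplified. The same two steps recover the logarithmic bounds of these authors for exact $k$-out-of-$n$ and at least $k$-out-of-$n$ functions, and raise the lower bound for the former to $\lceil\log_2 n\rceil-1$ for all $0\le k\le n$.

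**Keywords** pseudo-Boolean functions · quadratic binary optimization · auxiliary variables · polynomial method

**Mathematics Subject Classification (2010)** 90C09 · 90C20

## 1 Introduction.

Real-valued functions on $\{0,1\}^n$ are called pseudo-Boolean, and many problems of discrete optimization ask for the minimum of such a function [6]. One way to attack this problem is to lower the degree to two at the price of extra variables. We use the definition of Anthony et al. [3].

**Definition 1** A *quadratization* of $f:\{0,1\}^n\to\mathbb R$ with $m$ *auxiliary variables* is a real polynomial $g(x,y)$ of degree at most two such that

$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n.$$

A polynomial can be quadratized term by term, so monomials are the basic case. One auxiliary variable suffices for a negative monomial, as shown by Freedman and Drineas [8]. For the positive monomial of degree $n\ge2$, Rosenberg's substitution [12] takes $n-2$ variables, and Ishikawa [9] reduced this number to $\lfloor (n-1)/2\rfloor$ (see also [2]). Boros, Crama and Rodríguez-Heck [4,5] settled the question: the optimum is $\lceil\log_2 n\rceil-1$. The book of Dattani [7] surveys these and other constructions.

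In [5], the upper bound is extracted from the proofs of two theorems on $k$-out-of-$n$ functions. These proofs use a selector variable, range estimates, and a case analysis with even and odd subcases. The lower bound multiplies the polynomials $g(\cdot,y)$ and examines the unique multilinear representation of the product. Parity receives a separate lower bound and two constructions, one for even $n$ and one for odd $n$.

The closest later work is that of Morse et al. [11], who give direct penalties for clauses and range constraints. They use a product of two consecutive integers and check its sign and its roots. For parity they use a different encoding, a square with an odd slack. They verify optimality by computation on small instances.

In this paper both constructions are read as one nearest-point problem on the line. The minimum over $y$ is then a squared distance, whose value is known at once. This removes the separate checks of nonnegativity and attainment, the even and odd subcases, and the detour through $k$-out-of-$n$ functions. On the other side, a single alternating sum gives the lower bounds for the monomial, parity and exact $k$-out-of-$n$ functions, with no appeal to multilinear representations.

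We do not claim new polynomials. The product over $y$ is due to [5], in the tradition of Alon and Füredi [1], and the alternating sum is a classical device that is implicit in the parity proof of [5]. Our quadratization of the monomial is that of [5] up to complementing $y$, and our quadratization of parity is the square used in [5,11]. For the monomial alone, the result is a shorter argument from the same ingredients, not a new method. The saving is larger for the logarithmic bounds taken together.

Section 2 states the results. Sections 3 and 4 prove the lower and upper bounds; the main theorem needs only Sections 3.1 and 4.1. Section 5 extends the lower bound to other symmetric functions.

## 2 Definitions, notations and summary of contributions.

Throughout, $n\ge1$, $m\ge0$ and $0\le k\le n$ are integers, and logarithms are in base 2. The *weight* of $x\in\{0,1\}^n$ is $|x|=x_1+\dots+x_n$. A function is *symmetric* if it depends only on the weight.

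**Definition 2** The following functions take the value 1 under the stated condition, and 0 otherwise:

- the **Positive monomial** $P_n$, when $|x|=n$;
- the **Parity function** $\pi_n$, when $|x|$ is even;
- the **Exact $k$-out-of-$n$ function** $f_{=k}$, when $|x|=k$;
- the **At least $k$-out-of-$n$ function** $f_{\ge k}$, when $|x|\ge k$.

**Definition 3** A **Zero until $k$ function** vanishes at all points of weight less than $k$ and is positive at some point of weight $k$.

The main theorem combines Corollary 1 and Theorems 5, 9 and 11 of [5].

**Theorem 1** *Each of $P_n$ and $\pi_n$ has a quadratization with $m$ auxiliary variables if and only if $n\le 2^{m+1}$. Hence, for $n\ge2$, the smallest possible number is $\lceil\log n\rceil-1$.*

Table 1 lists the bounds proved in Sections 3 and 4. It assumes $n\ge3$, since functions of at most two variables are already quadratic. All entries agree with [5], except that the lower bound given there for $f_{=k}$ is the weaker $\lceil\log\max(k,n-k)\rceil-1$.

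**Table 1** Number of auxiliary variables, for $n\ge 3$.

| Function | Lower bound | Upper bound |
|---|---|---|
| Positive monomial | $\lceil\log n\rceil-1$ | $\lceil\log n\rceil-1$ |
| Parity | $\lceil\log n\rceil-1$ | $\lceil\log n\rceil-1$ |
| Exact $k$-out-of-$n$ | $\lceil\log n\rceil-1$ | $\lceil\log\max(k,n-k)\rceil$ |
| At least $k$-out-of-$n$, $k\ge1$ | $\lceil\log k\rceil-1$ | $\lceil\log\max(k,n-k)\rceil$ |
| Zero until $k$, $k\ge1$ | $\lceil\log k\rceil-1$ | not treated |

## 3 Lower bounds.

### 3.1 The Positive monomial, Parity and Exact $k$-out-of-$n$ functions.

Every polynomial $p(x_1,\dots,x_n)$ of degree less than $n$ satisfies

$$\sum_{x\in\{0,1\}^n}(-1)^{|x|}p(x)=0. \tag{1}$$

Indeed, each monomial of $p$ omits some variable, and flipping that variable cancels its contributions in pairs.

**Theorem 2** *Let $f\ge0$ be not identically zero, and assume that all points where $f$ is positive have weights of the same parity. If $f$ has a quadratization $g$ with $m$ auxiliary variables, then $n\le2^{m+1}$.*

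*Proof* The polynomial

$$r(x)=\prod_{y\in\{0,1\}^m}g(x,y) \tag{2}$$

is zero where $f$ is zero and positive where $f$ is positive. So the sum $\sum_x(-1)^{|x|}r(x)$ has nonzero terms, and they all have the same sign. By (1), $n\le\deg r\le 2\cdot2^m$. □

The theorem applies to $P_n$, $\pi_n$ and $f_{=k}$. In particular, it proves the "only if" part of Theorem 1.

### 3.2 Zero until $k$ and At least $k$-out-of-$n$ functions.

**Corollary 1** *Let $k\ge1$. If a Zero until $k$ function $f$, for instance $f_{\ge k}$, has a quadratization with $m$ auxiliary variables, then $k\le2^{m+1}$.*

*Proof* Choose $x^*$ of weight $k$ with $f(x^*)>0$, and set $x_i=0$ whenever $x_i^*=0$. This leaves a quadratization of $f(x^*)P_k$, to which Theorem 2 applies. □

## 4 Upper bounds.

Put $L=2^{m+1}$. As $y$ runs over $\{0,1\}^m$, the affine function $w(y)=1+\sum_{i=1}^m2^iy_i$ runs over the odd integers $1,3,\dots,L-1$. Therefore, if $\delta(t)$ denotes the distance from a real number $t$ to this set,

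$$\min_{y\in\{0,1\}^m}\bigl(t-w(y)\bigr)^2=\delta(t)^2. \tag{3}$$

For $0\le t\le L$, the number $\delta(t)$ is simply the distance from $t$ to the nearest odd integer.

### 4.1 The Positive monomial and the Parity function.

**Theorem 3** *If $n\le L$, then*

$$\bigl(|x|-w(y)\bigr)^2\qquad\text{and}\qquad\tfrac12\bigl(n-|x|-\tfrac12-w(y)\bigr)^2-\tfrac18$$

*are quadratizations of $\pi_n$ and $P_n$, respectively, with $m$ auxiliary variables.*

*Proof* By (3), the first minimum is $\delta(|x|)^2$, which is 0 for odd $|x|$ and 1 for even $|x|$.

The second minimum is $\frac12\delta(t)^2-\frac18$, where $t=n-|x|-\frac12$. If $|x|<n$, then $t$ is a half-integer in $[0,L]$, so $\delta(t)=\frac12$ and the minimum is 0. If $|x|=n$, then $t=-\frac12$, so $\delta(t)=\frac32$ and the minimum is 1. □

This completes the proof of Theorem 1.

*Remark 1* Replace each $y_i$ by $1-y_i$ in the second polynomial. It becomes $\frac12u(u-1)$ with $u=|x|+L-n-\sum_i2^iy_i$, which is formula (24) of [5]. Thus that formula is the parity construction moved by half a step. The move makes the distance constant inside $[0,L]$, and only the point that falls outside this interval stands out.

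### 4.2 Exact $k$-out-of-$n$ and At least $k$-out-of-$n$ functions.

We now reverse the order of [5] and obtain these functions from the monomial. One more variable chooses between two translates of its construction.

**Theorem 4** *If $\max(k,n-k)\le L$, then*

$$G_b(x,y,z)=\tfrac12\bigl(k-|x|+(L+1)z-\tfrac12-w(y)\bigr)^2-\tfrac18+bz$$

*is a quadratization of $f_{=k}$ for $b=0$, and of $f_{\ge k}$ for $b=1$, with the $m+1$ auxiliary variables $(y,z)$.*

*Proof* For an integer $j$, let $\varphi(j)=\frac12\delta(j-\frac12)^2-\frac18$. As above, $\varphi(j)=0$ for $1\le j\le L$, and $\varphi(0)=1$. For every other integer $j$ we have $\delta(j-\frac12)\ge\frac32$, so $\varphi(j)\ge1$.

Take $j=k-|x|$, which lies in $[-L,L]$. By (3),

$$\min_{y,z}G_b(x,y,z)=\min\{\varphi(j),\ \varphi(j+L+1)+b\}.$$

This equals $0$ if $j>0$, equals $1$ if $j=0$, and equals $b$ if $j<0$. □

For $n\ge3$, the choice $m+1=\lceil\log\max(k,n-k)\rceil$ gives the remaining upper bounds of Table 1. The bounds of [5] for $f_{=k}$ differ by one unit, and we can close this gap in the following range.

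**Corollary 2** *Let $n\ge3$ and $l=\lceil\log n\rceil$. If $\max(k,n-k)\le2^{l-1}$, in particular if $k=\lfloor n/2\rfloor$, then the smallest number of auxiliary variables in a quadratization of $f_{=k}$ is $l-1$.*

*Proof* Theorem 2 gives the lower bound, and Theorem 4 with $m=l-2$ gives the upper bound. □

## 5 Further lower bounds.

Corollary 5 of [5] concerns symmetric functions that exceed their minimum on few weights. It is derived there from a lemma of Linial and Radhakrishnan [10]. We keep the idea from [5] of multiplying (2) by linear factors, but identity (1) replaces that lemma and gives a better bound.

**Theorem 5** *Let $f\ge0$ be not identically zero, and assume that the points where $f$ is positive have exactly $d$ distinct weights. If $f$ has a quadratization with $m$ auxiliary variables, then $2^{m+1}\ge n-d+1$.*

*Proof* Call these weights $k_1,\dots,k_d$, define $r$ by (2), and put

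$$p(x)=r(x)\prod_{i=2}^d\bigl(|x|-k_i\bigr).$$

Then $p$ vanishes at every point of weight other than $k_1$. On the points of weight $k_1$, it is a nonzero constant multiple of $r$, which is nonnegative and not identically zero there. Hence the alternating sum of $p$ is nonzero, and (1) gives $n\le\deg p\le2^{m+1}+d-1$. □

**Corollary 3** *Let $0\le\mu<1$, and let $f$ be a nonconstant symmetric function that exceeds its minimum on at most $\mu n+1$ weights. The number $m$ of auxiliary variables in any quadratization of $f$ satisfies*

$$m\ge\log(1-\mu)+\log n-1.$$

*Proof* Theorem 5, applied to $f-\min f$, gives $2^{m+1}\ge(1-\mu)n$. □

The corresponding bound in [5] has $\frac12-\mu$ in place of $1-\mu$, and requires $\mu<\frac12$.

## 6 Conclusions

The exact number of auxiliary variables for the Positive monomial and for Parity follows from two elementary identities, the alternating sum (1) and the distance formula (3). The same identities give all the bounds of Table 1.

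We have not revisited the square-root and exponential bounds of [5], its family of linear-size quadratizations, or its general theorem on $d$-sublinear functions. For $f_{=k}$ with $0<k<n$, our bounds still differ by one unit outside the range of Corollary 2. For $f_{\ge k}$ with small $k$ the gap is wider, because the lower bound does not grow with $n$.
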